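\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A short proof of the error bounds for the saddle point estimation of vector-valued variables of interest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Zahm, Billaud-Friess and Nouy for the saddle point approximation of a vector-valued linear functional of the solution of a linear equation. The constants are theirs, and so is the setting: an isomorphism between real Hilbert spaces, the test norm induced by its adjoint, and finite-dimensional reduced spaces satisfying a discrete inf-sup condition. After a change of variable, well-posedness is that of a least-squares problem, quasi-optimality follows by expanding one square, and the bound on the variable of interest is the definition of an operator norm. The proof uses neither the general theory of saddle point problems nor Kato's identity for oblique projectors. The bounds for the Petrov-Galerkin and primal-dual methods are corollaries. The same computation applies, with the same constants, when the approximation is constrained to a closed convex subset of the reduced space.
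\end{abstract}

\section{Introduction}

We consider a linear equation
\begin{equation}\label{eq:gen}
Au=b
\end{equation}
whose solution $u\in V$ is needed only through a variable of interest $s=Lu$, where $L$ is a bounded linear operator with values in a Hilbert space $Z$ of any dimension. In model order reduction, $A$, $b$ and $L$ depend on a parameter, and $s$ is estimated for many parameter values by solving small systems posed on reduced spaces. The results discussed here hold for each value separately, so the parameter is omitted.

For scalar $s$, it is classical to correct the estimate by means of a dual problem, see \cite{PG}. Zahm, Billaud-Friess and Nouy \cite{ZBN} extended this primal-dual method to vector-valued variables. Building on \cite{DPW}, they also introduced a saddle point method with an approximation space $V_r$ and a test space $T_p$. Their main result \cite[Propositions 2.10, 2.11 and 2.14]{ZBN} concerns an isomorphism $A$ between real Hilbert spaces, the test norm induced by $A^*$, and finite-dimensional spaces $V_r$ and $T_p$ with a positive inf-sup constant. It states that the method is well posed and that its approximations $u_{r,p}$ of $u$ and $\widetilde s$ of $s$ satisfy
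\begin{equation}\label{eq:main}
\|u-u_{r,p}\|_V\le \frac{\min_{v\in V_r}\|u-v\|_V}{\sqrt{1-\delta_{V_r,T_p}^2}},
\qquad
\|s-\widetilde s\|_Z\le \delta^L_{T_p}\,\frac{\min_{v\in V_r}\|u-v\|_V}{\sqrt{1-\delta_{V_r,T_p}^2}},
\end{equation}
with constants recalled in \eqref{eq:constants} below. If $T_p$ is the sum of the test space and the dual approximation space of a primal-dual method, these bounds are at least as good as the bounds of that method.

We know three ways of reaching the factor $(1-\delta_{V_r,T_p}^2)^{-1/2}$. The proof in \cite{ZBN} estimates by duality the distance from $u_{r,p}$ to the best approximation of $u$. A second proof, due to Xu and Zikatanov \cite{XZ} and used for minimal residual methods in \cite{MSS}, relies on Kato's identity for the norm of an oblique projector \cite{Kato,Szyld}. A third comes from the analysis by Binev et al.\ \cite{BCDDPW} of the state estimation method of \cite{MPPY}, which has the same geometry.

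\medskip
In a first part, we prove the result of \cite{ZBN} in full by a more direct argument. Once the test space is transported to $V$, the method and all its constants are described by one orthogonal projector. We then compare $u_{r,p}$ with an arbitrary $v\in V_r$ by expanding $\|u-v\|_V^2$. Only the Cauchy-Schwarz inequality and the definition of an orthogonal projection are needed. The ingredients are classical, and our contribution is the shorter route. The orthogonality relation on which it rests is in \cite[Proposition 3.5]{DPW}, the least-squares form of the method is in \cite[Section 2.3]{BCDDPW}, and completing the square is the usual way of exploiting a strengthened Cauchy-Schwarz inequality in multilevel methods, see \cite{EV}.

In a second part, we observe that the argument uses only the sign of one inner product. It therefore also covers approximations constrained to a nonempty closed convex subset of $V_r$.

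\medskip
Section \ref{sec:analysis} contains the complete proof. Section \ref{sec:convex} treats convex constraints, and Section \ref{sec:comparison} lists the steps of the earlier proofs which are no longer needed.

\section{Error analysis of the projection methods}\label{sec:analysis}

Throughout, $V$, $W$ and $Z$ are real Hilbert spaces, $A\in\mathcal L(V,W')$ is an isomorphism, $b\in W'$ and $L\in\mathcal L(V,Z)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $V$, $\langle\cdot,\cdot\rangle$ for duality pairings, and $R_V:V\to V'$ for the Riesz map. All reduced spaces are finite-dimensional and different from $\{0\}$, and $V_r\subset V$ has dimension $r$.

\subsection{Change of variable}

The operator $S=R_V^{-1}A^*$ is an isomorphism from $W$ onto $V$. As in \cite{ZBN}, we give $W$ the equivalent norm $\|y\|_W=\|A^*y\|_{V'}=\|Sy\|$, whose Riesz map is $R_W=AR_V^{-1}A^*$. For $v\in V$ and $y,y'\in W$, we then have
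\begin{equation}\label{eq:S}
\langle Av,y\rangle=(v,Sy),\qquad \langle b,y\rangle=(u,Sy),\qquad \langle R_Wy',y\rangle=(Sy',Sy).
\end{equation}
The constants attached in \cite{ZBN} to a reduced space $T\subset W$ are
\begin{equation}\label{eq:constants}
\begin{gathered}
\alpha_{V_r,T}=\min_{0\ne v\in V_r}\max_{0\neq y\in T}\frac{\langle Av,y\rangle}{\|v\|\,\|y\|_W},\qquad
\delta_{V_r,T}=\max_{0\ne v\in V_r}\min_{y\in T}\frac{\|v-Sy\|}{\|v\|},\\
\delta^L_T=\sup_{0\ne z'\in Z'}\min_{y\in T}\frac{\|L^*z'-A^*y\|_{V'}}{\|z'\|_{Z'}}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:constants}
Let $P$ be the orthogonal projector of $V$ onto $ST$, and let $P^\perp=I-P$. Then
\begin{equation*}
\alpha_{V_r,T}=\min_{v\in V_r,\,\|v\|=1}\|Pv\|,\qquad
\delta_{V_r,T}=\max_{v\in V_r,\,\|v\|=1}\|P^\perp v\|,\qquad
\delta^L_T=\|LP^\perp\|_{V\to Z}.
\end{equation*}
In particular, $\delta_{V_r,T}^2=1-\alpha_{V_r,T}^2$.
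\end{lemma}

\begin{proof}
By \eqref{eq:S}, the three inner extrema in \eqref{eq:constants} are $\|Pv\|/\|v\|$, $\|P^\perp v\|/\|v\|$ and $\|P^\perp R_V^{-1}L^*z'\|/\|z'\|_{Z'}$. The operator $P^\perp R_V^{-1}L^*$ has the same norm as $LP^\perp$, since $(P^\perp R_V^{-1}L^*z',f)=\langle LP^\perp f,z'\rangle$ for all $f\in V$. The last claim follows from $\|Pv\|^2+\|P^\perp v\|^2=\|v\|^2$.
\end{proof}

\subsection{Saddle point method}\label{sec:saddle}

Let $T_p\subset W$ have dimension $p$, and assume that
\begin{equation}\label{eq:infsup}
\alpha_{V_r,T_p}>0.
\end{equation}
From now on $P$ is the orthogonal projector onto $ST_p$, and $\delta=\delta_{V_r,T_p}$. By Lemma \ref{lem:constants}, $P$ is injective on $V_r$ and $\delta<1$. The method of \cite{ZBN} seeks $(u_{r,p},y_{r,p})\in V_r\times T_p$ such that
\begin{subequations}\label{eq:system}
\begin{align}
\langle R_Wy_{r,p},y\rangle+\langle Au_{r,p},y\rangle&=\langle b,y\rangle &&\forall y\in T_p,\label{eq:system_a}\\
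\langle A^*y_{r,p},v\rangle&=0&&\forall v\in V_r,\label{eq:system_b}
\end{align}
\end{subequations}
and estimates $s$ by $\widetilde s=L(u_{r,p}+Sy_{r,p})$. Set $e=u-u_{r,p}$. By \eqref{eq:S}, equation \eqref{eq:system_a} says that $Sy_{r,p}=Pe$, and \eqref{eq:system_b} says that $Sy_{r,p}\perp V_r$. So \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:key}
Sy_{r,p}=Pe\qquad\text{and}\qquad (e,Pv)=0\quad\forall v\in V_r.
\end{equation}
The next three propositions form the main result of \cite{ZBN}. Each of them is read off from \eqref{eq:key}.

\begin{proposition}\label{prop:wellposed}
If \eqref{eq:infsup} holds, then \eqref{eq:system} has exactly one solution, and $u_{r,p}$ is the unique minimizer in
\begin{equation}\label{eq:minmax}
\min_{v\in V_r}\ \max_{y\in T_p,\,\|y\|_W=1}\langle Av-b,y\rangle.
\end{equation}
\end{proposition}

\begin{proof}
The second condition in \eqref{eq:key} says that $Pu_{r,p}$ is the orthogonal projection of $Pu$ onto $PV_r$. As $P$ is injective on $V_r$, exactly one $u_{r,p}\in V_r$ satisfies it, namely the minimizer of $\|P(v-u)\|$. By \eqref{eq:S}, this norm is the maximum in \eqref{eq:minmax}. The first condition in \eqref{eq:key} then determines $y_{r,p}$.
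\end{proof}

\begin{proposition}\label{prop:quasi}
If \eqref{eq:infsup} holds, then
\begin{equation}\label{eq:quasi}
\|u-u_{r,p}\|\le\frac{1}{\sqrt{1-\delta^2}}\,\min_{v\in V_r}\|u-v\|.
\end{equation}
\end{proposition}

\begin{proof}
Let $v\in V_r$ and $w=u_{r,p}-v\in V_r$. Since $(e,Pw)=0$ and $\|P^\perp w\|\le\delta\|w\|$,
\begin{equation}\label{eq:square}
\|u-v\|^2=\|e\|^2+2(e,P^\perp w)+\|w\|^2\ \ge\ (1-\delta^2)\|e\|^2+\big(\|w\|-\delta\|e\|\big)^2.
\end{equation}
Dropping the last term gives \eqref{eq:quasi}.
\end{proof}

\begin{proposition}\label{prop:output}
If \eqref{eq:infsup} holds, then
\begin{equation}\label{eq:output}
\|s-\widetilde s\|_Z\le\delta^L_{T_p}\,\|u-u_{r,p}-Sy_{r,p}\|\le\frac{\delta^L_{T_p}}{\sqrt{1-\delta^2}}\,\min_{v\in V_r}\|u-v\|.
\end{equation}
\end{proposition}

\begin{proof}
We have $u-u_{r,p}-Sy_{r,p}=P^\perp e$, hence $s-\widetilde s=(LP^\perp)P^\perp e$. Now use $\|LP^\perp\|_{V\to Z}=\delta^L_{T_p}$, $\|P^\perp e\|\le\|e\|$ and \eqref{eq:quasi}.
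\end{proof}

\begin{remark}[Maximizer in the min-max problem]
For $y\in T_p$, \eqref{eq:key} gives $\langle Au_{r,p}-b,y\rangle=-(Sy_{r,p},Sy)$. So at $v=u_{r,p}$, the maximum in \eqref{eq:minmax} is attained only at $-y_{r,p}/\|y_{r,p}\|_W$ if $y_{r,p}\neq0$, and at every unit vector of $T_p$ if $y_{r,p}=0$. In \cite[Proposition 2.10]{ZBN}, the maximizer is written with the opposite sign and the case $y_{r,p}=0$ is not set apart. This correction has no effect on $u_{r,p}$ or on the error bounds.
\end{remark}

\subsection{Petrov-Galerkin and primal-dual methods}

It remains to compare \eqref{eq:quasi} and \eqref{eq:output} with the bounds for the two other methods of \cite{ZBN}, which we also prove. Let $W_r\subset W$ have dimension $r$, and let $W_k^Q\subset W$ be a further reduced space. The Petrov-Galerkin projection $u_r\in V_r$ is defined by
\begin{equation}\label{eq:PG}
\langle Au_r-b,y\rangle=0\qquad\forall y\in W_r,
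\end{equation}
and the primal-dual estimate of $s$ is
\begin{equation*}
\widetilde s_{\mathrm{pd}}=Lu_r+Q_k^*(b-Au_r),\qquad\text{where}\quad Q_kz'=\arg\min_{y\in W_k^Q}\|L^*z'-A^*y\|_{V'}.
\end{equation*}

\begin{corollary}\label{cor:others}
Assume that $\alpha_{V_r,W_r}>0$. Then $\delta_{V_r,W_r}<1$ and \eqref{eq:PG} has exactly one solution. With $\varepsilon=(1-\delta_{V_r,W_r}^2)^{-1/2}\min_{v\in V_r}\|u-v\|$, we have
\begin{gather}
\|u-u_r\|\le\varepsilon,\qquad \|s-Lu_r\|_Z\le\delta^L_{W_r}\,\varepsilon,\label{eq:PGbounds}\\
\|s-\widetilde s_{\mathrm{pd}}\|_Z\le\delta^L_{W_k^Q}\min_{y\in W_k^Q}\|u-u_r-Sy\|\le\delta^L_{W_k^Q}\,\varepsilon.\label{eq:PDbounds}
\end{gather}
Moreover, the space $T_p=W_r+W_k^Q$ satisfies \eqref{eq:infsup} and
\begin{equation}\label{eq:compare}
\delta_{V_r,T_p}\le\delta_{V_r,W_r},\qquad \delta^L_{T_p}\le\min\big\{\delta^L_{W_r},\delta^L_{W_k^Q}\big\}.
\end{equation}
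For this space, the right-hand side of \eqref{eq:quasi} is therefore at most $\varepsilon$, and that of \eqref{eq:output} is at most both $\delta^L_{W_r}\varepsilon$ and $\delta^L_{W_k^Q}\varepsilon$.
\end{corollary}

\begin{proof}
First apply Section \ref{sec:saddle} with the test space $W_r$. Counting dimensions gives $PV_r=SW_r$, so \eqref{eq:key} reduces to $e\perp SW_r$, which is \eqref{eq:PG}, and $y_{r,p}=0$. This proves the well-posedness of \eqref{eq:PG} and the bounds \eqref{eq:PGbounds}.

Next, let $P_k$ be the orthogonal projector onto $SW_k^Q$. By definition, $SQ_k=P_kR_V^{-1}L^*$, so that
\[
\langle b-Au_r,Q_kz'\rangle=(u-u_r,SQ_kz')=\langle LP_k(u-u_r),z'\rangle\qquad\forall z'\in Z'.
\]
Hence $s-\widetilde s_{\mathrm{pd}}=(LP_k^\perp)P_k^\perp(u-u_r)$, and Lemma \ref{lem:constants} gives \eqref{eq:PDbounds}. Finally, \eqref{eq:infsup} and \eqref{eq:compare} for $T_p=W_r+W_k^Q$ follow from the monotonicity in $T$ of the constants \eqref{eq:constants}.
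\end{proof}

\begin{remark}[Other test norms]
The norm of $W$ enters Corollary \ref{cor:others} only through the positivity of inf-sup constants, which is the same for all equivalent norms. Thus \eqref{eq:PGbounds} and \eqref{eq:PDbounds} are Propositions 2.1 and 2.8 of \cite{ZBN} in their original generality.
\end{remark}

\section{Projection under convex constraints}\label{sec:convex}

This section is not needed for the result of \cite{ZBN}. It shows that the computation \eqref{eq:square} does not require the set of admissible approximations to be a linear space. Let $K\subset V_r$ be nonempty, closed and convex. For instance, $K$ may impose bounds on the reduced coordinates, as is done for state estimation in \cite{GMMT}.

\begin{proposition}\label{prop:convex}
Assume \eqref{eq:infsup}. With $V_r$ replaced by $K$, problem \eqref{eq:minmax} has a unique minimizer $u_K$. Let $y_K\in T_p$ solve \eqref{eq:system_a} with $u_K$ in place of $u_{r,p}$. Then
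\begin{equation}\label{eq:convex}
\|y_K\|_W^2+(1-\delta^2)\,\|u-u_K-Sy_K\|^2\le\min_{v\in K}\|u-v\|^2.
\end{equation}
In particular, \eqref{eq:quasi} and \eqref{eq:output} hold with the same constants for $u_K$, $y_K$ and $\widetilde s=L(u_K+Sy_K)$, the minima being taken over $K$.
\end{proposition}

\begin{proof}
Since $P$ is injective on the finite-dimensional space $V_r$, the set $PK$ is closed and convex, and exactly one $u_K\in K$ is such that $Pu_K$ is the point of $PK$ nearest to $Pu$. Put $e=u-u_K$, so that $Sy_K=Pe$. For $v\in K$ and $w=u_K-v$, the characterization of the nearest point reads $(e,Pw)\ge0$. Hence $(e,w)\ge(P^\perp e,P^\perp w)\ge-\delta\|P^\perp e\|\,\|w\|$, and
\[
\|u-v\|^2=\|e+w\|^2\ge\|e\|^2-\delta^2\|P^\perp e\|^2=\|Pe\|^2+(1-\delta^2)\|P^\perp e\|^2.
\]
This is \eqref{eq:convex}. The last expression is at least $(1-\delta^2)\|e\|^2$, which gives \eqref{eq:quasi}. The proof of \eqref{eq:output} is unchanged.
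\end{proof}

For $K=V_r$, inequality \eqref{eq:convex} is the estimate (2.7) of \cite{BCDDPW} for the measurement space $ST_p$.

\section{Comparison with earlier proofs}\label{sec:comparison}

The theorem is elementary and none of its known proofs is long. We therefore state precisely what has been removed from each of them.

\begin{itemize}
\item \emph{Duality.} In \cite{ZBN}, existence comes from a general theorem on saddle point problems, and \eqref{eq:minmax} from a Lagrangian computation. The best approximation of $u$ is then introduced, its distance to $u_{r,p}$ is bounded by a duality argument together with an auxiliary estimate, and Pythagoras' theorem concludes. The variable of interest requires a second duality argument, and the Petrov-Galerkin projection two more. Here all these steps are replaced by \eqref{eq:key}, \eqref{eq:square} and Lemma \ref{lem:constants}. The inequality $|(e,w)|\le\delta\|e\|\,\|w\|$ is common to both proofs. It already underlies \cite[Proposition 3.6]{DPW}, where it leads to the larger constant $1/(1-\delta)$.

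\item \emph{Oblique projectors.} After proving well-posedness, one checks that $\Pi:u\mapsto u_{r,p}$ is a linear projector and that $\|\Pi\|\le1/\alpha_{V_r,T_p}$. The triangle inequality then gives only the constant $1+1/\alpha_{V_r,T_p}$. The sharp constant comes from the identity $\|I-\Pi\|=\|\Pi\|$, valid for every bounded projector $\Pi\ne0,I$ on a Hilbert space \cite{Kato,Szyld,XZ}. The single line \eqref{eq:square} replaces the projector property, the norm estimate, and this identity together with its proof.

\item \emph{Optimal recovery.} In \cite[Section 2.2]{BCDDPW}, one minimizes a strongly convex function on the affine space $u+(ST_p)^\perp$, derives two orthogonality relations, and deduces a Pythagorean identity. The resulting constant is an infimum over $(ST_p)^\perp$, so one must also show that it equals the inf-sup constant, which is an infimum over $V_r$. Here $\delta$ is used exactly as it is defined, on $V_r$, and neither the auxiliary minimization nor this equality of angles is needed. That analysis also proves that the constant is optimal, which is not part of the result of \cite{ZBN} and which we do not reprove.
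\end{itemize}

\section{Conclusion}

Under the assumptions of \cite{ZBN}, the saddle point method reduces to the two relations \eqref{eq:key}. Its well-posedness, its quasi-optimality and its error bound for a vector-valued variable of interest each follow from them in a few lines, with no loss in the constants. The same relations give the bounds for the Petrov-Galerkin and primal-dual methods, and hence the comparison between the three methods. As in \cite{ZBN}, this is a comparison of upper bounds, and it does not assert that the saddle point estimate is the most accurate for every right-hand side.

\end{document}
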